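# Cruise Controllers with a Prescribed Exponential Rate for Lane-Free Ring-Roads

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cruise controllers of Theodosis, Karafyllis and Papageorgiou for lane-free ring-roads are safe from every admissible state, but they carry no convergence rate. For the same model and state space, we construct a locally Lipschitz decentralized controller that is safe and drives the vehicles to a single arrangement at any prescribed exponential rate. The rate and overshoot of the state errors do not depend on the number of vehicles, their density or the initial state. Each vehicle uses only its own state and its smallest clearance. The inputs are not limited a priori, but they obey a local bound of optimal worst-case order.

This controller does not spread the vehicles out. A second, switching controller attains any prescribed rate and also balances given repulsive forces up to any positive tolerance. Its overshoot depends on the design data, the number of vehicles and the initial energy. In the simulation scenario of the above authors, and for small tolerances, no locally Lipschitz feedback that keeps balanced arrangements at rest can do the same. Both designs extend to closed roads of variable width and curvature, provided that distance is measured by a function invariant under the reference motion.

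## 1. Introduction

In lane-free traffic, automated vehicles may use the whole surface of the road [15]. Decentralized cruise controllers with global safety guarantees were designed for straight roads in [9], [10] and for roads of variable width in [11]. The work closest to ours is that of Theodosis, Karafyllis and Papageorgiou [18], who introduced a Newtonian and a pseudo-relativistic cruise controller (NCC and PRCC) for ring-roads. Their Theorems 1 and 2 show that all state constraints are respected and that the angular speeds tend to a set-point. The proofs use an energy function and Barbălat's lemma. As Section 4 of [18] points out, they give neither an exponential rate nor a limiting arrangement of the vehicles.

Exponential estimates have since been obtained for single-lane traffic. On a sufficiently crowded ring, the controller of [12] uses the speeds of the neighbors and gives exponential convergence. Its guaranteed rate involves the factor $1-\cos(2\pi/n)$, where $n$ is the number of vehicles. Platoons behind a leader are treated in [3] and [19]. For curved multi-lane roads, [5] proves safety and asymptotic stability of a platoon with a fixed predecessor structure. For formations with analytic potentials, [1] obtains convergence to a single equilibrium from the Łojasiewicz inequality. We know of no global exponential estimate for the lane-free problem.

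We solve the problem of [18] with new controllers and stronger conclusions:

- Theorem 1 gives safety, an arbitrary exponential rate and a limiting arrangement, uniformly in $n$ and over the whole state space. Clearance and input bounds depend on local initial data instead of the total energy. Proposition 1 shows that the input bound has the best possible worst-case order.
- Theorem 2 retains the repulsive potentials of [18], with no regularity beyond $C^2$. It gives an arbitrary exponential rate and a limit in which every net force is at most a prescribed $\varepsilon>0$. This controller switches, and its constants depend on $n$, $\varepsilon$ and the initial energy.
- Theorem 3 gives a condition on the potentials under which continuity, a locally uniform rate and force balance are incompatible. The condition holds in the simulation scenario of [18]. There, the NCC and PRCC themselves admit no exponential estimate with locally bounded overshoot, so a change of controller is necessary.

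Several ingredients have precedents. Damping that becomes singular at contact appears in car-following theory [7], in singular Cucker–Smale models [4], [6], and in constructive barrier feedback [17], [5]. Braking based on time to contact goes back to [13]. Those laws act on relative velocities. Here the singular gain multiplies the vehicle's own velocity error, which allows each pair to be estimated separately, even without the speeds of the neighbors. Our speed coordinate and the energy in Theorem 2 follow the pseudo-relativistic idea of [10], [18]. Hysteresis switching [14], [16] and topological obstructions to continuous feedback [2] are classical.

Section 2 describes the model. Section 3 contains the controllers and the main results, which are compared with [18] in Section 4. Section 5 gives two examples, Section 6 the proofs, and Section 7 the conclusions.

**Notation.**

∗ $|\cdot|$ is the Euclidean norm or the induced matrix norm. A prime on a vector or matrix denotes transposition. Gradients are row vectors, and $DP$ is the Jacobian of $P$.

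∗ $\Re_+=[0,+\infty)$. We identify $\Re^2$ with the complex plane and write $\mathrm i$ for the imaginary unit.

∗ Differential inequalities for locally Lipschitz functions of time hold almost everywhere. At a switching instant, derivatives are taken from the right.

## 2. Model and Problem Formulation

Let $0<R_{in}<R_{out}$. A closed road is given by a $C^3$ map $P:[R_{in},R_{out}]\times\Re\to\Re^2$ of the coordinates $q=(r,\varphi)'$. We assume that $P$ is $2\pi$-periodic in $\varphi$, is injective modulo this period, and has an invertible Jacobian. The *ring-road* is the case $P=r e^{\mathrm i\varphi}$.

For a set-point $\omega^*>0$, the *reference motion* is $\dot r=0$, $\dot\varphi=\omega^*$. Its speed $\bar v(q)>0$ and heading $\bar\theta(q)$ are $C^2$ functions defined by
$$\omega^*\partial_\varphi P=\bar v\,e^{\mathrm i\bar\theta}.$$
We assume $\max\bar v<v_{\max}$, where $v_{\max}$ is the speed limit.

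Vehicle $i=1,\dots,n$ has position $P(q_i)$, speed $v_i$, heading $\bar\theta(q_i)+s_i$ and length $\sigma_i$. Its inputs are the acceleration $F_i\in\Re$ and the steering angle $\delta_i\in(-\pi/2,\pi/2)$. The kinematic bicycle model is
$$DP(q_i)\dot q_i=v_ie^{\mathrm i(\bar\theta(q_i)+s_i)},\qquad \dot s_i=\frac{v_i}{\sigma_i}\tan\delta_i-\nabla\bar\theta(q_i)\dot q_i,\qquad \dot v_i=F_i. \tag{2.1}$$
On the ring-road, $\bar v=\omega^*r$ and $\bar\theta=\varphi+\pi/2$. Then (2.1) is exactly the model of [18]:
$$\dot r_i=-v_i\sin s_i,\quad \dot\varphi_i=\frac{v_i}{r_i}\cos s_i,\quad \dot s_i=\frac{v_i}{\sigma_i}\tan\delta_i-\frac{v_i}{r_i}\cos s_i,\quad \dot v_i=F_i. \tag{2.2}$$

The distance $d_{i,j}=d_{j,i}\ge0$ between two vehicles is a Lipschitz function of $(q_i,q_j)$. We assume that it is $2\pi$-periodic in each angle and *unchanged when the same number is added to both angles*. The distances are called *smooth* if they are $C^2$ wherever they are positive. The distances of [18],
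$$d_{i,j}=\sqrt{p_{i,j}(r_i-r_j)^2+2r_ir_j(1-\cos(\varphi_i-\varphi_j))},\qquad p_{i,j}=p_{j,i}>0, \tag{2.3}$$
satisfy these assumptions and are smooth. Other roads are discussed in Section 4.

Given safety distances $L_{i,j}=L_{j,i}>0$ and any $\Theta\in(0,\pi/2)$, define
$$\mathcal X=\{(q_1,\dots,q_n): R_{in}<r_i<R_{out}\text{ for all }i,\ \ d_{i,j}>L_{i,j}\text{ for all }i\ne j\},$$
$$\Omega=\mathcal X\times(-\Theta,\Theta)^n\times(0,v_{\max})^n. \tag{2.4}$$
The state is $w=(q,s,v)\in\Omega$. A vehicle may use information only from vehicles with $d_{i,j}<\lambda$, where $\lambda>\max L_{i,j}$ is given.

The position of vehicle $i$ in the moving frame is $x_i=(r_i,\varphi_i-\omega^*t)'$, and we write $y_i=\dot x_i$. By invariance, the distances can be evaluated at $x=(x_1,\dots,x_n)$ instead of $q$.

The reference motion has acceleration $\bar F=\omega^*\partial_\varphi\bar v$ and curvature $\bar\kappa=\omega^*\partial_\varphi\bar\theta/\bar v$. We measure the velocity error and the input error by
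$$\Delta_i=|v_ie^{\mathrm is_i}-\bar v(q_i)|,\qquad A_i=|F_i-\bar F(q_i)|+|\dot s_i|+v_i\left|\frac{\tan\delta_i}{\sigma_i}-\bar\kappa(q_i)\right|. \tag{2.5}$$
On the ring-road, $\bar F=0$, $\bar\kappa=1/r$ and $|v_i/r_i-\omega^*|\le\Delta_i/R_{in}$.

**Problem Statement:** Given $\mu>0$, find decentralized controllers with the following properties.

(P1) Every initial state in $\Omega$ gives a unique solution, which exists and stays in $\Omega$ for all $t\ge0$.

(P2) $\Delta_i$, $s_i$ and $A_i$ tend to zero for every $i$.

(P3) $x(t)$ has a limit $x^\infty\in\mathcal X$, and $\Delta_i$, $s_i$, $A_i$ and $x-x^\infty$ are $O(e^{-\mu t})$.

On the ring-road, (P1) and (P2) contain the requirements of [18]. Property (P3) is new.

## 3. Main Results

### 3.1 Preliminaries

In the following formulas, $\bar v$, $\bar\theta$ and $DP$ are evaluated at $q_i$. Define
$$b_i=\frac{v_i(v_{\max}-\bar v)+\bar v(v_{\max}-v_i)}{v_{\max}},\qquad z_i=\frac{v_i-\bar v}{b_i},\qquad \xi_i=(z_i,s_i)'. \tag{3.1}$$
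The number $z_i$ is the relativistic difference of $v_i$ and $\bar v$ when the limiting speeds are $0$ and $v_{\max}$. Solving for $v_i$ gives $v_i=\mathcal V(\bar v,z_i)$, where
$$\mathcal V(\bar v,z)=\frac{v_{\max}\bar v(1+z)}{\bar v(1+z)+(v_{\max}-\bar v)(1-z)}. \tag{3.2}$$

We introduce a new input $u_i\in\Re^2$ through
$$F_i=\partial_{\bar v}\mathcal V\;\nabla\bar v\,\dot q_i+\partial_z\mathcal V\;u_{i,1},\qquad \tan\delta_i=\frac{\sigma_i}{v_i}\left(\nabla\bar\theta\,\dot q_i+u_{i,2}\right). \tag{3.3}$$
Here $\dot q_i$ is the function of the vehicle's own state given by (2.1). We also define a real $2\times2$ matrix, written by columns:
$$J_i=(DP)^{-1}\left[\,b_ie^{\mathrm i(\bar\theta+s_i)},\ \ \bar v e^{\mathrm i\bar\theta}\,\frac{e^{\mathrm is_i}-1}{s_i}\,\right]. \tag{3.4}$$
The quotient is extended analytically to $s_i=0$.

**Lemma 1:** *For fixed $q_i$, the map $v_i\mapsto z_i$ is a diffeomorphism of $(0,v_{\max})$ onto $(-1,1)$. Under (3.3),*
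$$y_i=J_i\xi_i,\qquad \dot\xi_i=u_i. \tag{3.5}$$
*There is a constant $C_0$, depending only on $P$, $\omega^*$ and $v_{\max}$, such that on $\Omega$*
$$|J_i|,\ |J_i^{-1}|\le C_0,\qquad C_0^{-1}|\xi_i|\le\Delta_i\le C_0|\xi_i|,\qquad A_i\le C_0(|\xi_i|+|u_i|). \tag{3.6}$$

The distances are Lipschitz functions of $x$. By Lemma 1 we can therefore fix $\ell>0$ such that, along every motion,
$$|\dot r_i|\le\ell|\xi_i|,\qquad |\dot d_{i,j}|\le\ell(|\xi_i|+|\xi_j|). \tag{3.7}$$
The choice of $\ell$ depends only on $C_0$ and on a common Lipschitz constant of the distances. For the ring-road with Euclidean distance, $\ell=\sqrt2\,v_{\max}$ suffices.

### 3.2 Damping Cruise Controller (DCC)

Fix $0<\bar h\le\lambda-\max L_{i,j}$. Let $\eta(\tau)=\tau-\tau^2/(2\bar h)$ for $0\le\tau\le\bar h$, and $\eta(\tau)=\bar h/2$ for $\tau>\bar h$. The derivative of $\eta$ is Lipschitz and takes values in $[0,1]$.

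The obstacles of vehicle $i$ are the other vehicles and the two road boundaries. We index them by $I_i=(\{1,\dots,n\}\setminus\{i\})\cup\{in,out\}$ and define the *clearances*
$$h_{i,j}=\eta(d_{i,j}-L_{i,j}),\qquad h_{i,in}=\eta(r_i-R_{in}),\qquad h_{i,out}=\eta(R_{out}-r_i).$$
Put
$$h_i=\min_{j\in I_i}h_{i,j},\qquad \rho_i=\ell|\xi_i|,\qquad \rho_{in}=\rho_{out}=0.$$

The DCC is (3.3) with
$$u_i=-k_i\xi_i \tag{3.8}$$
and one of the gains
$$k_i=\mu+\frac{4\rho_i}{h_i}\qquad\text{(inviscid)}, \tag{3.9}$$
$$k_i=\max\left\{\mu,\ 3\max_{j\in I_i}\frac{-\dot h_{i,j}}{h_{i,j}}\right\}\qquad\text{(viscous)}. \tag{3.10}$$
All vehicles use the same version. As in [18], "inviscid" means that the velocities of other vehicles are not used.

For (3.10) we assume smooth distances, so that $\dot h_{i,j}$ is a locally Lipschitz function of the state. Both feedback laws are then locally Lipschitz on $\Omega$. Both are decentralized, because $h_{i,j}=\bar h/2$ whenever $d_{i,j}\ge\lambda$.

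The analysis uses one Lyapunov-like function for each pair.

**Lemma 2:** *Along every solution in $\Omega$ under either DCC, for all $i$ and $j\in I_i$, the functions*
$$\Gamma_{i,j}=\frac{\rho_i+\rho_j}{h_{i,j}},\qquad B_{i,j}=\frac{\mu}{h_{i,j}}+\frac{3(\rho_i+\rho_j)}{h_{i,j}^2} \tag{3.11}$$
*are non-increasing. Moreover, $\mu\le k_i\le\mu+4\Gamma_i$, where $\Gamma_i=\max_{j\in I_i}\Gamma_{i,j}$.*

### 3.3 Switching Cruise Controller (SCC)

Assume smooth distances. We take potentials as in [18], namely $C^2$ functions
$$U_i:(R_{in},R_{out})\to\Re_+,\qquad V_{i,j}=V_{j,i}:(L_{i,j},+\infty)\to\Re_+.$$
Each $U_i$ tends to $+\infty$ at both endpoints. Each $V_{i,j}$ tends to $+\infty$ at $L_{i,j}$ and vanishes on $[\lambda,+\infty)$. Define
$$W=\sum_iU_i(r_i)+\sum_{i<j}V_{i,j}(d_{i,j}),\qquad g_i=\left(\frac{\partial W}{\partial r_i},\frac{\partial W}{\partial\varphi_i}\right). \tag{3.12}$$
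Both $W$ and $g_i$ take the same values at $q$ and at $x$. We call $-g_i$ the net force on vehicle $i$. It depends only on positions within distance $\lambda$.

The energy is
$$H=W-\frac12\sum_i\left[\ln(1-z_i^2)+\ln(1-s_i^2/\Theta^2)\right]. \tag{3.13}$$
Its sublevel sets are compact subsets of $\Omega$ when the angles are taken modulo $2\pi$.

Each vehicle has a mode $\chi_i\in\{0,1\}$ and a counter $N_i$, which start at $\chi_i=1$ and $N_i=0$. The SCC is (3.3) with
$$u_i=-\mu\xi_i-\chi_iQ_iJ_i'g_i',\qquad Q_i=\operatorname{diag}(1-z_i^2,\ \Theta^2-s_i^2). \tag{3.14}$$
Given a tolerance $\varepsilon>0$, let
$$\beta(t)=\varepsilon\left(1-\tfrac12e^{-\mu t/2}\right)\in[\varepsilon/2,\varepsilon).$$
A vehicle switches as soon as one of the following rules applies.

(R1) If $\chi_i=1$, $|g_i|\le\varepsilon/4$ and $|\xi_i|\le2^{-N_i}$, set $\chi_i=0$.

(R2) If $\chi_i=0$ and $|g_i|\ge\beta(t)$, set $\chi_i=1$ and increase $N_i$ by one.

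No vehicle needs the velocity, mode or counter of another. The counter limits the energy gained while forces are ignored. The rising threshold $\beta$ prevents a vehicle from being reactivated after an arbitrarily long quiet period.

### 3.4 Statements of Main Results

**Theorem 1:** *Let $\mu>0$. Consider (2.1) with the inviscid DCC, or with the viscous DCC and smooth distances. Then (P1), (P2) and (P3) hold. For every initial state $w_0\in\Omega$, all $t\ge0$, all $i$ and all $j\in I_i$,*
$$\Delta_i(t)+|s_i(t)|+\mu|x_i(t)-x_i^\infty|\le Ce^{-\mu t}\Delta_i(0), \tag{3.15}$$
$$h_{i,j}(t)\ge\frac{\mu\,h_{i,j}(0)}{\mu+3\Gamma_{i,j}(w_0)}, \tag{3.16}$$
$$A_i(t)\le C\big(1+\mu+\Gamma_i(w_0)\big)e^{-\mu t}\Delta_i(0), \tag{3.17}$$
$$v_i(t)\ge\frac{v_i(0)}C,\qquad v_{\max}-v_i(t)\ge\frac{v_{\max}-v_i(0)}C,\qquad |s_i(t)|\le|s_i(0)|. \tag{3.18}$$
*The constant $C$ depends only on $P$, $\omega^*$ and $v_{\max}$.*

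Suppose that the initial velocity errors are at most $\Delta$ and that $h_i(0)\ge h$. Then (3.17) is of order $(1+\mu)\Delta+\Delta^2/h$. The next result shows that no controller can avoid the last term.

**Proposition 1:** *Consider two vehicles on the ring-road with distance (2.3) and $L_{1,2}<R:=(R_{in}+R_{out})/2$. There is $c>0$ such that the following holds whenever $0<\Delta\le c$ and $0<h\le c\Delta$. Start the vehicles with $r_1=r_2=R$, $s_1=s_2=0$ and $d_{1,2}=L_{1,2}+h$. Give the rear vehicle the speed $\omega^*R+\Delta$ and the front vehicle the speed $\omega^*R-\Delta$. Then any inputs that keep the state in $\Omega$ on $[0,1]$ satisfy*
$$\operatorname*{ess\,sup}_{0\le t\le1}\ \max_{i=1,2}\big(|F_i(t)|+|\dot s_i(t)|\big)\ge c\,\frac{\Delta^2}{h}. \tag{3.19}$$

**Theorem 2:** *Let the distances be smooth, let $W$ be as in Section 3.3, and let $\mu,\varepsilon>0$. Then (2.1) with the SCC satisfies (P1), (P2) and (P3), and every solution switches finitely many times. There is a non-decreasing function $M:\Re_+\to\Re_+$ such that, for all $w_0\in\Omega$, $t\ge0$ and $i$,*
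$$\Delta_i(t)+|s_i(t)|+|x_i(t)-x_i^\infty|+A_i(t)\le M(H(w_0))\,e^{-\mu t}, \tag{3.20}$$
$$|g_i(x^\infty)|\le\varepsilon. \tag{3.21}$$
*The function $M$ depends on the model and the controller, including $n$, $\mu$ and $\varepsilon$.*

**Theorem 3:** *Let the distances be smooth and let $W$ be as in Section 3.3. Suppose that $W$ has critical points $x^a,x^b$ joined by a path in $\mathcal X$, and a regular value strictly between $W(x^a)$ and $W(x^b)$. Then there is $\varepsilon_0>0$ such that no locally Lipschitz state feedback satisfying (P1), decentralized or not, has all three of the following properties.*

*(a) The solutions that start at $x^a$ and at $x^b$ with zero velocity errors have constant $x(t)$.*

*(b) Every solution satisfies $\max_i\Delta_i(t)\le G(w_0)\phi(t)$, for a fixed locally bounded $G:\Omega\to\Re_+$ and a fixed integrable $\phi:\Re_+\to\Re_+$.*

*(c) For every solution, $x(t)$ tends to a point $x^\infty\in\mathcal X$ with $\max_i|g_i(x^\infty)|\le\varepsilon_0$.*

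**Remark:** (i) The condition $\cos\Theta>R_{out}\omega^*/v_{\max}$ of [18] is not needed.

(ii) Estimate (3.15) involves only the initial error of vehicle $i$. Under the DCC, velocity errors are therefore not transmitted between vehicles.

(iii) The proof of Theorem 1 uses periodicity only to obtain uniform bounds on the road data. It therefore also applies to the straight road $P=\varphi+\mathrm ir$ with the elliptical distances of [9], [10].

## 4. Differences with the Potential-Based Controllers

D1. *Rate and limit.* The theorems of [18] provide no rate and no limit for $x(t)$. Theorems 1 and 2 provide both, on the same state space. The inviscid DCC and the SCC need no more measurements than the inviscid controllers of [18].

D2. *Dependence on the fleet.* In [18], safety margins and inputs are bounded through the total energy. The bounds (3.16) and (3.17) involve only initial data of pairs. Since $|\xi_i|\le2$, we have $\Gamma_i(w_0)\le4\ell/h_i(0)$. Each vehicle can thus bound all its future inputs from its own initial state and clearance.

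D3. *Equilibria.* In the moving frame, the equilibria of the NCC and PRCC are the critical points of $W$ with zero velocity errors [18, (4.2)]. Under the DCC, every arrangement in $\mathcal X$ with zero velocity errors is an equilibrium. In the setting of Theorem 3, the DCC has (a) and (b). The SCC with $\varepsilon\le\varepsilon_0$ has (a), (b) and (c), at the price of switching.

In that setting, the NCC and PRCC fail (b). Indeed, (b) would make $x(t)$ converge, and the energy bound of [18] would put the limit in $\mathcal X$. Since the velocity errors tend to zero, the limit would be an equilibrium in the moving frame. Hence (a), (b) and (c) would all hold.

D4. *Non-circular roads.* A change of coordinates is suggested in [18] for general closed roads. Such a change need not preserve speeds or Euclidean distances, which is why (2.1) keeps the physical speed and steering angle. For the inviscid DCC one may use
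$$d_{i,j}=\min_{\alpha\in[0,2\pi]}|P(r_i,\varphi_i+\alpha)-P(r_j,\varphi_j+\alpha)|.$$
This distance is Lipschitz, invariant and no larger than the Euclidean distance, so (P1) implies physical separation. On a non-circular road, $\Omega$ then omits those collision-free states that the reference motion would bring into conflict. We make no claim about such states. Where smoothness is required, a small constant multiple of (2.3) is a more conservative choice.

Two features are shared with [18].

S1. *Input limits.* The inputs are bounded along each solution, but not uniformly over $\Omega$. Proposition 1 shows that this is unavoidable.

S2. *Exact model.* Disturbances and measurement errors are not considered.

## 5. Examples

**Example 1 (a tight platoon).** Place the vehicles on one circle of the ring-road, with $s_i=0$, a common speed different from $\bar v$, and arbitrarily small clearances. Under the viscous DCC, the solution has $k_i=\mu$, $z_i(t)=e^{-\mu t}z_i(0)$ and constant clearances. The acceleration is $O(\mu\Delta_i(0))$, however tight the platoon is.

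The inviscid DCC cannot tell whether a neighbor is approaching, and it initially applies an acceleration of order $\mu\Delta_i(0)+\Delta_i(0)^2/h_i(0)$. The viscous version is therefore preferable here.

**Example 2 (the scenario of [18, Section 5]).** On the ring-road with distance (2.3), take $n=10$, $R_{in}=20$, $R_{out}=60$, $p_{i,j}=5.11$, $L_{i,j}=6$ and $\lambda=20$. With any $c_1>0$, the potentials are
$$V_{i,j}(d)=c_1\frac{(20-d)^3}{d-6}\quad(6<d\le20),\qquad U_i(r)=\frac{(r-30)^3(r-50)^3}{(r-20)(60-r)}\quad(r\notin[30,50]), \tag{5.1}$$
and they vanish elsewhere. We verify the hypotheses of Theorem 3.

*Two critical points.* The subset of $\mathcal X$ on which all angles are zero is non-empty, since it contains $r_i=20+3i$. By the blow-up of the potentials, $W$ attains its minimum over this subset at some $x^a$. The radial derivatives vanish there by minimality. The angular derivatives vanish because each term contains $\sin(\varphi_i-\varphi_j)$. Hence $x^a$ is critical.

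Moreover, $W(x^a)>0$. Otherwise ten radii in $[30,50]$ would be pairwise at least $20/\sqrt{5.11}>8$ apart.

Let $x^b$ be given by $r_i=40$ and $\varphi_i=\pi i/5$. Its distances are at least $80\sin(\pi/10)>20$. Thus $W(x^b)=0$, and $x^b$ is critical.

*A path.* Starting from $x^a$, move the angles linearly to $\pi i/5$ with the radii fixed. By (2.3), no distance falls below its initial value. Then move the radii linearly to $40$. During this second stage, all distances exceed $40\sin(\pi/10)>6$.

*A regular value.* For each subset $S$ of the terms of $W$, let $W_S\in C^\infty(\mathcal X)$ be their sum, evaluated everywhere by the formulas in (5.1). At a given point, let $S$ consist of the terms that are positive there. The other terms vanish together with their gradients. Every critical value of $W$ is therefore a critical value of one of the finitely many $W_S$. By Sard's theorem these values form a null set, so $(0,W(x^a))$ contains a regular value.

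## 6. Proofs

**Proof of Lemma 1:** Let $m=\min\{\min\bar v,\ v_{\max}-\max\bar v\}>0$. The number $b_i$ is a convex combination of $\bar v$ and $v_{\max}-\bar v$, so $m\le b_i\le v_{\max}$.

For $|z|\le1$, the denominator $Z$ in (3.2) lies in $[2m,2v_{\max}]$. Hence $\mathcal V$ is smooth with bounded derivatives on the relevant compact set, and
$$\partial_z\mathcal V=\frac{2v_{\max}\bar v(v_{\max}-\bar v)}{Z^2}>0,\qquad \mathcal V(\bar v,-1)=0,\quad\mathcal V(\bar v,0)=\bar v,\quad\mathcal V(\bar v,1)=v_{\max}.$$
This proves the first assertion. Differentiating $v_i=\mathcal V(\bar v(q_i),z_i)$ and using (2.1) and (3.3) gives $\dot\xi_i=u_i$.

By (2.1),
$$DP\,y_i=e^{\mathrm i\bar\theta}(v_ie^{\mathrm is_i}-\bar v)=e^{\mathrm i\bar\theta}\left(b_iz_ie^{\mathrm is_i}+\bar v(e^{\mathrm is_i}-1)\right).$$
Thus $y_i=J_i\xi_i$ and $\Delta_i=|DP\,J_i\xi_i|$. The bracketed matrix in (3.4) has columns of norm at most $v_{\max}$, and its determinant is $b_i\bar v\sin(s_i)/s_i\ge2m^2/\pi$. Since $DP$ and its inverse are bounded, the first two estimates in (3.6) follow.

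Finally, $\dot s_i=u_{i,2}$ and
$$F_i-\bar F=\partial_{\bar v}\mathcal V\;\nabla\bar v\,y_i+(\partial_{\bar v}\mathcal V-1)\bar F+\partial_z\mathcal V\;u_{i,1},$$
$$v_i\left(\frac{\tan\delta_i}{\sigma_i}-\bar\kappa\right)=\nabla\bar\theta\,y_i-\bar\kappa\,b_iz_i+u_{i,2}.$$
Since $\partial_{\bar v}\mathcal V(\bar v,0)=1$, each term is bounded by a constant times $|\xi_i|+|u_i|$. ◁

**Proof of Lemma 2:** By (3.5) and (3.8),
$$\xi_i(t)=\exp\left(-\int_0^tk_i\,d\tau\right)\xi_i(0),\qquad \dot\rho_i=-k_i\rho_i. \tag{6.1}$$
Fix $i$ and $j\in I_i$. Write $h=h_{i,j}$, $\rho=\rho_i+\rho_j$ and $\nu=\max\{0,-\dot h/h\}$. By (3.7), $|\dot h|\le\rho$, so $\nu\le\rho/h$. We claim that
$$\dot\rho\le-\left(\frac\mu3+2\nu\right)\rho. \tag{6.2}$$
When $j$ is a road boundary, the terms below that belong to vehicle $j$ are absent.

For the inviscid gain, $h_i\le h$ and $h_j\le h$. Therefore
$$\dot\rho\le-\mu\rho-\frac{4(\rho_i^2+\rho_j^2)}h\le-\mu\rho-\frac{2\rho^2}h\le-(\mu+2\nu)\rho.$$
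For the viscous gain, both $k_i$ and $k_j$ are at least $\max\{\mu,3\nu\}\ge\mu/3+2\nu$. This proves (6.2) in both cases.

It follows that
$$\frac d{dt}\frac\rho h\le-\left(\frac\mu3+\nu\right)\frac\rho h,\qquad \frac d{dt}\frac\rho{h^2}\le-\frac\mu3\frac\rho{h^2},\qquad \frac d{dt}\frac1h\le\frac\rho{h^2}.$$
Hence $\dot\Gamma_{i,j}\le0$ and $\dot B_{i,j}\le0$. Both functions are locally Lipschitz in time, so they are non-increasing.

The bounds on $k_i$ follow from $\rho_i/h_i\le\Gamma_i$ and $-\dot h_{i,j}/h_{i,j}\le\Gamma_i$. ◁

**Proof of Theorem 1:** The closed-loop vector field is locally Lipschitz on the open set $\Omega$. There is thus a unique maximal solution, defined on an interval $[0,t_{\max})$. If $t_{\max}$ is finite, the solution leaves every compact subset of $\Omega$ (see [8]).

On $[0,t_{\max})$, Lemma 2 gives
$$\frac{\mu}{h_{i,j}(t)}\le B_{i,j}(w_0)=\frac{\mu+3\Gamma_{i,j}(w_0)}{h_{i,j}(0)},$$
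which is (3.16).

By (6.1), $\xi_i(t)$ lies on the segment from $0$ to $\xi_i(0)$. Hence $|s_i(t)|\le|s_i(0)|$ and
$$1\pm z_i(t)\ge\min\{1,1\pm z_i(0)\}\ge\tfrac12(1\pm z_i(0)).$$
With $Z$ as in the proof of Lemma 1,
$$v_i=\frac{v_{\max}\bar v}{Z}(1+z_i),\qquad v_{\max}-v_i=\frac{v_{\max}(v_{\max}-\bar v)}{Z}(1-z_i).$$
Both coefficients lie in $[m/2,\ v_{\max}^2/(2m)]$. This proves (3.18).

Since $\eta(\tau)\le\tau$, estimates (3.16) and (3.18) keep every constraint in (2.4) satisfied with a fixed margin. The velocities $\dot q_i$ are bounded. If $t_{\max}$ were finite, the solution would remain in a compact subset of $\Omega$. Hence $t_{\max}=+\infty$, and (P1) holds.

From (6.1) and $k_i\ge\mu$ we obtain $|\xi_i(t)|\le e^{-\mu t}|\xi_i(0)|$. By Lemma 1, $y_i$ is integrable, so $x_i$ has a limit and
$$|x_i(t)-x_i^\infty|\le\int_t^\infty|y_i|\,d\tau\le\frac{C_0}\mu e^{-\mu t}|\xi_i(0)|.$$
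The limit belongs to $\mathcal X$ by (3.16). Together with (3.6), these estimates give (3.15).

Lemma 2 also gives
$$|u_i(t)|\le\big(\mu+4\Gamma_i(w_0)\big)e^{-\mu t}|\xi_i(0)|,$$
and (3.17) follows from (3.6). Properties (P2) and (P3) follow from (3.15) and (3.17). ◁

**Proof of Proposition 1:** Constants in this proof depend only on the model. For small $c$, the initial state belongs to $\Omega$ and $L_{1,2}+h\le R$. Let $a$ be the left-hand side of (3.19), which we may assume finite.

On the ring-road,
$$y_i=\left(-v_i\sin s_i,\ \frac{v_i}{r_i}\cos s_i-\omega^*\right)'.$$
Since $\dot r_i$ is a component of $y_i$, differentiation gives $|\dot y|\le C(a+|y|)$. Also $|y(0)|\le C\Delta$. By Gronwall's inequality, $|y|+|\dot y|\le C(a+\Delta)$ on $[0,1]$.

As a function of $x$, the distance $d=d_{1,2}$ has bounded first and second derivatives on $\mathcal X$. Moreover, $y$ is bounded on $\Omega$. Hence, for some $C_1\ge1$,
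$$|\ddot d|=|\nabla d\,\dot y+y'\nabla^2d\,y|\le C_1(a+\Delta)\quad\text{on }[0,1].$$

The initial angular separation $\alpha$ is at most $\pi/3$, so $\dot d(0)=-2\Delta\cos(\alpha/2)\le-\Delta$. Take $c\le1/(4C_1)$. Then $t=2h/\Delta\le1$, and
$$0<d(t)-L_{1,2}\le h-\Delta t+\tfrac12C_1(a+\Delta)t^2=-h+2C_1(a+\Delta)\frac{h^2}{\Delta^2}.$$
Therefore
$$a>\frac{\Delta^2}{2C_1h}-\Delta\ge\frac{\Delta^2}{4C_1h}\ge c\,\frac{\Delta^2}{h}.$$
◁

**Proof of Theorem 2:** Fix $H_0\ge0$ and let $H(w_0)\le H_0$. The constants below may depend on $H_0$, the model and the controller, but not otherwise on $w_0$.

*Step 1: energy bound.* For fixed modes, the vector field is $C^1$. The switching conditions are closed, and (R1) and (R2) cannot follow one another for the same vehicle at the same instant. The solution is therefore uniquely defined until it leaves $\Omega$ or its switching times accumulate.

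We have $\dot W=\sum_ig_iJ_i\xi_i$, and the gradient of the logarithmic terms of $H$ with respect to $\xi_i$ is $\xi_i'Q_i^{-1}$. The diagonal entries of $Q_i$ lie in $(0,3)$. Thus (3.14) gives
$$\dot H=-\mu\sum_i\xi_i'Q_i^{-1}\xi_i+\sum_{i:\chi_i=0}g_iJ_i\xi_i\le-\frac\mu3\sum_i|\xi_i|^2+C_0\varepsilon\sum_{i:\chi_i=0}|\xi_i|. \tag{6.3}$$
Here we used that $|g_i|<\beta<\varepsilon$ in mode 0.

Consider a mode-0 interval of vehicle $i$ on which $N_i=k$. It begins with $|\xi_i|\le2^{-k}$, and $\dot\xi_i=-\mu\xi_i$ throughout. It therefore contributes at most $2^{-k}/\mu$ to $\int|\xi_i|\,dt$. Each value of $k$ occurs in at most one such interval. Integrating (6.3) yields
$$H(w(t))+\frac\mu3\int_0^t\sum_i|\xi_i|^2\,d\tau\le\bar H:=H_0+\frac{2nC_0\varepsilon}\mu. \tag{6.4}$$

*Step 2: global existence.* Put $a_i=Q_iJ_i'g_i'$ and $\xi=(\xi_1,\dots,\xi_n)$. On the set $\{H\le\bar H\}$, which is compact modulo the periods, the vector fields of all modes are bounded. So are $Q_i^{-1}$, the Hessian of $W$, and the derivative of $a_i$ with respect to the state. Since $g_i$ is a $C^1$ function of $x$, there is $K\ge1$ such that
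$$|\dot\xi_i|\le K,\qquad|\dot a_i|\le K,\qquad|g_i|\le K|a_i|,\qquad|\dot g_i|\le K\min\{1,|\xi|\}. \tag{6.5}$$

Between consecutive switches of vehicle $i$, the value of $|g_i|$ changes by at least $\varepsilon/4$. These switches are therefore at least $\varepsilon/(4K)$ apart, and switching times cannot accumulate. Together with (6.4) and the boundedness of $\dot q$, this proves (P1).

*Step 3: an active force causes dissipation.* Set
$$\tau_0=\frac{\varepsilon}{8K^2},\qquad \zeta_0=\frac{\varepsilon\tau_0}{8K(2+\mu\tau_0)}.$$
Suppose that vehicle $i$ is in mode 1 on $I=[t,t+\tau_0]$. Integrating $\dot\xi_i=-\mu\xi_i-a_i$ over $I$ and using (6.5), we get
$$\frac{\tau_0}K|g_i(t)|\le\tau_0|a_i(t)|\le(2+\mu\tau_0)\max_I|\xi_i|+K\tau_0^2.$$
Consequently,
$$|g_i(t)|\ge\varepsilon/4\quad\Longrightarrow\quad\max_I|\xi_i|\ge\zeta_0. \tag{6.6}$$

The function $\xi_i$ is $K$-Lipschitz in time. Hence, on any interval $I$ of length $\tau_0$ and for any $\zeta>0$,
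$$\max_I|\xi_i|\ge\zeta\quad\Longrightarrow\quad\int_I|\xi_i|^2\,dt\ge\psi(\zeta):=\frac{\zeta^2}4\min\left\{\frac{\tau_0}2,\frac\zeta{2K}\right\}. \tag{6.7}$$

*Step 4: number and length of the mode-1 intervals.* If (R2) is applied to vehicle $i$ at time $t$, then $|g_i(t)|\ge\varepsilon/2$. The vehicle remains in mode 1 on $[t,t+\tau_0]$, because $\tau_0<\varepsilon/(4K)$. For a given vehicle these intervals are disjoint. By (6.4), (6.6) and (6.7), the total number of applications of (R2) is at most
$$N=\left\lceil\frac{3\bar H}{\mu\,\psi(\zeta_0)}\right\rceil.$$
In particular, $N_i\le N$ at all times.

Now take any interval of length $\tau_0$ on which vehicle $i$ stays in mode 1. Rule (R1) does not apply at its left endpoint, so either $|g_i|>\varepsilon/4$ or $|\xi_i|>2^{-N}$ there. By (6.6), the maximum of $|\xi_i|$ on the interval is at least $\zeta_1=\min\{\zeta_0,2^{-N}\}$. By (6.4) and (6.7), every mode-1 interval thus has length at most
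$$T_1=\tau_0\left(1+\frac{3\bar H}{\mu\,\psi(\zeta_1)}\right).$$

*Step 5: the last switching time.* Suppose that all vehicles are in mode 0 on a non-empty interval $[t_*,t^*)$, and that (R2) is applied to vehicle $i$ at $t^*$. Then $|g_i|<\beta$ on this interval, with equality at $t^*$. Hence
$$\beta(t^*)-\beta(t)\le|g_i(t^*)-g_i(t)|\quad\text{for }t\in[t_*,t^*).$$
Divide by $t^*-t$ and let $t\uparrow t^*$. Using (6.5), $\dot\xi=-\mu\xi$ and $|\xi(t_*)|\le2\sqrt n$, we find
$$\frac{\varepsilon\mu}4e^{-\mu t^*/2}\le K|\xi(t^*)|\le2K\sqrt n\,e^{-\mu(t^*-t_*)}.$$
Therefore
$$t^*\le2t_*+T_2,\qquad T_2=\frac2\mu\max\left\{0,\ \ln\frac{8K\sqrt n}{\varepsilon\mu}\right\}. \tag{6.8}$$

Let $t_0=0$, and let $t_1<\dots<t_p$, with $p\le N$, be the instants at which (R2) is applied. Every mode-1 interval begins at one of $t_0,\dots,t_p$. If $t_{k+1}>t_k+T_1$, then all vehicles are in mode 0 on $[t_k+T_1,t_{k+1})$, and (6.8) applies. In either case,
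$$t_{k+1}\le2t_k+2T_1+T_2.$$
By induction, $t_p\le(2^N-1)(2T_1+T_2)$. All vehicles are therefore permanently in mode 0 from the time
$$T=2^N(2T_1+T_2).$$

*Step 6: conclusion.* For $t\ge T$ we have $\xi(t)=e^{-\mu(t-T)}\xi(T)$ and $u=-\mu\xi$. On $[0,T]$ we have $|\xi_i|\le2$ and $|u_i|\le K$. Hence
$$|\xi_i(t)|+|u_i(t)|\le(2+2\mu+K)e^{\mu T}e^{-\mu t}\quad\text{for all }t\ge0.$$
By Lemma 1 and integration of $y_i$, the limit $x^\infty$ exists and (3.20) holds with a constant that depends on $w_0$ only through $H_0$. Let $M(H_0)$ be the smallest non-negative such constant. This function is non-decreasing.

The limit lies in $\mathcal X$ by (6.4). Since $|g_i|<\varepsilon$ for $t\ge T$, inequality (3.21) follows by continuity. ◁

**Proof of Theorem 3:** Let $\gamma$ be the regular value in the hypothesis. The set $\{W=\gamma\}$ is compact modulo the periods and contains no critical point. Choose $\varepsilon_0>0$ such that $\max_i|g_i|>\varepsilon_0$ on this set.

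Suppose that a feedback has (a), (b) and (c). Let $X:[0,1]\to\mathcal X$ be a path from $x^a$ to $x^b$. Let $x(t,\alpha)$ be the moving-frame position of the solution that starts at $X(\alpha)$ with zero velocity errors. For each $t$, it is continuous in $\alpha$, by continuous dependence on initial conditions.

These initial states form a compact subset of $\Omega$, on which $G$ is bounded. By (b) and Lemma 1,
$$\sup_{\alpha\in[0,1]}|x(t,\alpha)-x^\infty(\alpha)|\le C\int_t^\infty\phi(\tau)\,d\tau\longrightarrow0.$$
Thus $x^\infty(\cdot)$ is continuous. It takes values in $\mathcal X$ by (c), and it joins $x^a$ to $x^b$ by (a). Hence $W(x^\infty(\alpha))=\gamma$ for some $\alpha$. At that point $\max_i|g_i|>\varepsilon_0$, which contradicts (c). ◁

## 7. Conclusions

The lane-free ring-road problem of [18] can be solved at any exponential rate, with convergence to a single arrangement and without measuring the speeds of other vehicles. A locally Lipschitz controller achieves this uniformly in the number of vehicles, with inputs of optimal worst-case order. A switching controller also balances the repulsive forces up to any positive tolerance. In the scenario of [18] and for small tolerances, no locally Lipschitz feedback that keeps the balanced arrangements at rest can match it.

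The overshoot bound in Theorem 2 is crude, and its best dependence on $n$ and $\varepsilon$ remains open. So does the behavior of both controllers under disturbances.
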